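# A JACOBI CONDITION AND A SECOND-ORDER EULER–LAGRANGE INCLUSION FOR THE CALM GENERALIZED BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani proved that a local solution of a calm generalized Bolza problem with an epi-Lipschitzian, possibly nonconvex Lagrangian has an adjoint arc satisfying the Euler–Lagrange, transversality and maximum conditions. We show that, under the same hypotheses, this arc can be chosen to satisfy a second-order condition as well. It is a Jacobi condition, expressed by Riccati inclusions that are solvable with any prescribed tolerance. No differentiability is assumed, and the Lipschitz and calmness hypotheses can be replaced by a single weaker calmness hypothesis. The tolerance can be removed if the Lagrangian is also semiconcave along selections, the endpoint cost is separated, and each endpoint satisfies a semiconcavity or controllability assumption. We then obtain an exact second-order Euler–Lagrange inclusion with a solution of locally bounded variation.

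*2020 Mathematics Subject Classification.* 49K21, 49K05, 49J52.

*Key words and phrases.* Bolza problem, calmness, Euler–Lagrange inclusion, Jacobi condition, subjet, Riccati inequality.

## 1. Introduction

We study the generalized Bolza problem (GBP) of minimizing

$$B(x)=\ell(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over *arcs*, that is, absolutely continuous functions $x:[a,b]\to\mathbf R^n$. The functions $\ell$ and $L$ may equal $+\infty$, so endpoint constraints and differential inclusions are included. Local solutions are understood in the norm of $W^{1,1}$.

For smooth data, a local solution $z$ passes the tests of Euler, Weierstrass, Legendre and Jacobi. In nonsmooth analysis the first two take the following form: there is an arc $p$ such that

$$\dot p(t)\in\operatorname{co}\{q:\ (q,p(t))\in\partial L(t,z(t),\dot z(t))\}\quad\text{a.e.},\tag{1.1}$$

$$(p(a),-p(b))\in\partial\ell(z(a),z(b)),\tag{1.2}$$

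$$\langle p(t),\dot z(t)\rangle-L(t,z(t),\dot z(t))=\max_{v}\{\langle p(t),v\rangle-L(t,z(t),v)\}\quad\text{a.e.}\tag{1.3}$$

Here $\partial$ is the limiting subdifferential. The theory goes back to Rockafellar [21] and Clarke [4]. Loewen and Rockafellar [18] obtained (1.1) for Lagrangians convex in the velocity. Convexity was removed by Mordukhovich [20], Ioffe and Rockafellar [14], Ioffe [10], and Vinter and Zheng [25].

Our starting point is the theorem of Jourani [16, Theorem 3.4], which gives (1.1)–(1.3) for calm problems with an extended-valued epi-Lipschitzian Lagrangian. Clarke [6] and Ioffe [11] work under weaker Lipschitz hypotheses, and calmness can be dropped if abnormal multipliers are admitted [6, 10]. Hamiltonian versions are also known, but without convexity they can fail for $W^{1,1}$ local solutions [24]. All these conditions are of first order.

The tests of Legendre and Jacobi are classically expressed by a symmetric matrix function $Q$ with

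$$\begin{pmatrix}\dot Q(t)&Q(t)\\ Q(t)&0\end{pmatrix}\le\nabla^2L(t,z(t),\dot z(t)).\tag{1.4}$$

In singular problems $Q$ is allowed to have bounded variation, as in Jacobson and Speyer [15]. For control problems with smooth data there is a large second-order theory. See [19] and [12] for conditions involving multipliers of the maximum principle, and [1] for recent work on piecewise regular extremals. Cannarsa, Frankowska and Scarinci [3] use Riccati equations for differential inclusions with a twice differentiable Hamiltonian. Zheng [27] studies an accessory problem for differential inclusions. Angrisani and Rampazzo [2] obtain Goh and Legendre–Clebsch conditions for nonsmooth control systems, and Zeidan [26] gives sufficient conditions of Jacobi type for (GBP). We know of no necessary condition of type (1.4) at the level of generality of (1.1)–(1.3).

We provide one here. Its exact form is

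$$(\dot p(t),\dot Q(t))\in\operatorname{co}\left\{(q,R):\ \left((q,p(t)),\begin{pmatrix}R&Q(t)\\Q(t)&0\end{pmatrix}\right)\in\bar JL(t,z(t),\dot z(t))\right\}\quad\text{a.e.},\tag{1.5}$$

where $\bar J$ is the limiting second-order subjet. As in (1.1), only the derivatives are convexified. We prove two results.

* Under the hypotheses of [16, Theorem 3.4], and more generally under the calmness hypothesis of Definition 3.1, a single arc $p$ satisfies (1.1)–(1.3) and an approximate form of (1.5), with second-order transversality conditions, for every tolerance (Theorem 3.4).
* If, moreover, $\ell$ is separated, $L$ is semiconcave along selections, and each endpoint satisfies a semiconcavity or controllability assumption, then (1.5) itself holds for this arc (Theorem 5.2). Without additional assumptions (1.5) can fail (Remark 5.4).

Examples show that the first result already rejects arcs satisfying (1.1)–(1.3), and that having the same $p$ in the first- and second-order conditions matters. Problems that are not calm are not treated.

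The proof uses several known ideas. The state is decoupled from the velocity as in Clarke [5]. Distant velocities enter through relaxation with small weights, as in [12, 14]. Regularization is combined with the theorems of Alexandrov and Jensen, as in the theorem on sums [7]. The additional device is a penalty that depends on $p$ alone and is convex. It enforces the maximum condition, and it enters the Riccati equation with the favourable sign.

## 2. Notations and preliminaries

We write $|\cdot|$ for Euclidean and operator norms, $\|x\|=|x(a)|+\int_a^b|\dot x|$, and $\Psi_C$ for the indicator function of $C$. The space $\mathbf S^n$ of symmetric matrices has its usual order, and $A[h]=\langle Ah,h\rangle$. When $h=(\xi,\omega)$ we write $A[\xi,\omega]$. The block matrix in (1.5) is denoted by $\mathcal A(R,Q)$, so

$$\mathcal A(R,Q)[\xi,\omega]=R[\xi]+2\langle Q\xi,\omega\rangle .$$

Let $f:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$. Its *second subderivative* [22, Chapter 13] is

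$$d^2f(x\,|\,\zeta)(h)=\liminf_{s\downarrow0,\ h'\to h}\frac{f(x+sh')-f(x)-s\langle\zeta,h'\rangle}{s^2/2}.$$

The *subjet* $Jf(x)$ consists of the pairs $(\zeta,A)\in\mathbf R^d\times\mathbf S^d$ with

$$f(x+h)\ge f(x)+\langle\zeta,h\rangle+\tfrac12A[h]+o(|h|^2).$$

By compactness of the unit sphere, this holds exactly when $A[h]\le d^2f(x|\zeta)(h)$ for all $h$. In that case $\zeta$ is a Fréchet subgradient.

The *limiting subjet* $\bar Jf(x)$ is the set of limits of elements of $Jf(x_i)$, where $x_i\to x$ and $f(x_i)\to f(x)$; see [7, 13]. The same limits of Fréchet subgradients form $\partial f(x)$. Both subjets are stable under decreasing $A$. For $L$, all these objects refer to the variables $(x,v)$.

A function is *semiconvex* if adding a multiple of $|x|^2$ makes it convex, and *semiconcave* if its negative is semiconvex. We use the following results.

* **Alexandrov** [8, §§6.3–6.4]. A finite semiconvex function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is the sum of this locally summable pointwise Hessian and a nonnegative singular measure.
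* **Jensen** [7, Lemma A.3]. Let a semiconcave function $f$ have a strict local minimum at $\hat w$, and let $\delta>0$. The points within $\delta$ of $\hat w$ at which $f+\langle c,\cdot\rangle$ has a local minimum for some $|c|\le\delta$ form a set of positive measure.
* **Filippov** [23, Theorem 2.3.13]. Let $F$ be measurable, with nonempty closed values, and $k(t)$-Lipschitzian on the $\delta$-tube about an arc $w$, where $k$ is summable. If $\Delta=e^{\int k}\big(|w_0-w(a)|+\int d(\dot w,F(t,w))\big)\le\delta$, then $F$ has a trajectory $w'$ with $w'(a)=w_0$ and $\|w'-w\|\le\Delta$.
* **Komlós** [17]. A bounded sequence in $L^1$ has a subsequence whose Cesàro means converge almost everywhere to a summable function.

We also use Lyapunov's convexity theorem, the standard measurability and selection theorems [22, Chapter 14], and the fact that the mean of an integrable function with values in $D\subset\mathbf R^d$ lies in $\operatorname{co}D$.

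**Lemma 2.1.** *Let $(D_j)$ be a decreasing sequence of subsets of $\mathbf R^n\times\mathbf S^n$, each stable under decreasing the matrix. Suppose that $|q|\le c$ and $R\le cI$ for all $(q,R)\in D_1$. Then*

$$\bigcap_j\operatorname{cl}\operatorname{co}D_j\subset\operatorname{co}\bigcap_j\operatorname{cl}D_j .$$

*The same inclusion holds for a decreasing sequence of bounded subsets of $\mathbf R^n$.*

*Proof.* By Carathéodory's theorem, a point $(q,R)$ of the left side is the limit of convex combinations $\sum_i\lambda_{ij}(q_{ij},R_{ij})$ of a fixed number of points of $D_j$. The matrices $\lambda_{ij}(cI-R_{ij})$ are nonnegative and have a bounded sum. Along a subsequence these matrices and the $q_{ij}$ converge, and $\lambda_{ij}\to\lambda_i$.

If $\lambda_i>0$, then $(q_{ij},R_{ij})$ converges to some $(q_i,R_i)\in\bigcap_j\operatorname{cl}D_j$. The other indices contribute a limit $(0,-\Delta)$ with $\Delta\ge0$. Hence $(q,R)=\sum_{\lambda_i>0}\lambda_i(q_i,R_i-\Delta)$, as required. For the last assertion, consider $D_j\times\{R\le0\}$. □

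## 3. Second-order Lagrangian conditions for the problem (GBP)

**(H) BASIC HYPOTHESES.** The functions $\ell$ and $L(t,\cdot,\cdot)$ are l.s.c., with values in $\mathbf R\cup\{+\infty\}$. The function $L$ is Lebesgue$\times$Borel measurable. Both terms of $B(z)$ are finite at the reference arc $z$.

As in [16], an undefined integral or sum is given the value $+\infty$.

**Definition 3.1.** The problem (GBP) is *fully calm* at $z$ if there are $r>0$, $K\ge1$ and a summable function $k\ge1$ such that

$$\ell(e_a,e_b)+\int_a^bL(t,y,\dot x)\,dt+K\Big(|e_a-x(a)|+|e_b-x(b)|+\int_a^bk\,|y-x|\,dt\Big)\ge B(z)\tag{3.1}$$

for every arc $x$ with $\|x-z\|\le r$, every measurable $y$ with $|y-z|\le r$, and all $e_a,e_b$ within $r$ of $z(a),z(b)$ respectively.

This is calmness with respect to perturbations of the endpoints and of the state argument of $L$, of the kind used in convex duality [21]. It implies that $z$ is a local solution.

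We recall the hypotheses of [16, Theorem 3.4]. Put $E(t,x)=\operatorname{epi}L(t,x,\cdot)$. The Lagrangian is *epi-measurable* if each $E(\cdot,x)$ is measurable. It is *epi-Lipschitzian* at $z$ if $E(t,\cdot)$ is Lipschitzian on a ball of fixed radius $\delta$ about $z(t)$, with a summable constant $k_0(t)$. Local optimality together with *calmness* means that there are $\varepsilon_1,c_0>0$ such that

$$\ell(x(a),x(b)+s)+\int_a^bL(t,x,\dot x)\,dt\ge B(z)-c_0|s|\qquad(\|x-z\|\le\varepsilon_1,\ |s|\le\varepsilon_1),\tag{3.2}$$

or that this holds with $s$ in the first argument of $\ell$.

**Proposition 3.2.** *Let $\ell$ and $L(t,\cdot,\cdot)$ be l.s.c., and let $L$ be epi-measurable and epi-Lipschitzian at a local solution $z$ at which (GBP) is calm. Redefine $L$ as $+\infty$ where $|x-z(t)|>\delta/2$. Then (H) holds and the problem is fully calm at $z$.*

*Proof.* On the tube, $d(w,E(t,x))$ is measurable in $t$ and continuous in $(x,w)$. It is therefore jointly measurable, which gives (H).

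Assume (3.2); the other case follows by reversing time. Put $k=1+k_0$ and $C=e^{\int k}$. Take $x,y,e_a,e_b$ as in Definition 3.1, and let $\Delta$ be the expression multiplied by $K$ in (3.1). Then $\Delta\le r(4+2\int k)$. We may suppose that $L(t,y,\dot x)$ has a summable majorant $c$. For small $r$,

$$d\big((\dot x,c),E(t,x)\big)\le k|y-x|.$$

Apply Filippov's theorem to the arc $(x,\int_a^tc)$. For small $r$ it gives an arc $x'$ and a summable $c'$ with

$$x'(a)=e_a,\qquad L(t,x',\dot x')\le c',\qquad\|x'-x\|\le C\Delta,\qquad\int|c'-c|\le C\Delta .$$

The vector $s=e_b-x'(b)$ satisfies $|s|\le(1+C)\Delta$. After decreasing $r$ again, (3.2) applies to $x'$ and $s$, and gives

$$B(z)-c_0(1+C)\Delta\le\ell(e_a,e_b)+\int c+C\Delta .$$

Taking the infimum over $c$ proves (3.1). □

The redefinition of $L$ affects none of our conclusions. Full calmness does not imply the epi-Lipschitz property: take $L=\sqrt{|x|}+|v|^2$, $\ell=0$ and $z=0$.

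We now formulate the Jacobi condition, with $K$ and $k$ as in Definition 3.1. A point $(y,v)$ is *$\varepsilon$-close at $t$* if

$$|y-z(t)|\le\varepsilon,\qquad|v-\dot z(t)|\le\varepsilon k(t),\qquad|L(t,y,v)-L(t,z(t),\dot z(t))|\le\varepsilon k(t).$$

Let $\Gamma_\varepsilon(t,x,p,Q)$ be the set of $(q,R)\in\mathbf R^n\times\mathbf S^n$ with $|q|\le3Kk(t)$ for which there are an $\varepsilon$-close point $(y,v)$, vectors $q',p'$ and a number $\kappa\ge0$ such that

$$|q'-q|\le\varepsilon k(t),\qquad|p'-p|\le\varepsilon,\qquad\kappa|y-x|\le3Kk(t),$$

and, for all $\xi,\xi',\omega\in\mathbf R^n$,

$$R[\xi]+2\langle Q\xi,\omega\rangle\le d^2L(t,y,v\,|\,q',p')(\xi',\omega)+\kappa|\xi-\xi'|^2+\varepsilon\Big(k(t)|\xi|^2+\frac{|\omega|^2}{k(t)}\Big).\tag{3.3}$$

Taking $\xi'=\xi$ shows that

$$\Big((q',p'),\ \mathcal A(R,Q)-\varepsilon\operatorname{diag}\big(k(t)I,k(t)^{-1}I\big)\Big)\in JL(t,y,v).\tag{3.4}$$

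Thus $\Gamma_\varepsilon$ is an approximate version of the set in (1.5). The freedom to take $\xi'\ne\xi$ carries further information, which is used in Example 1. The sets $\Gamma_\varepsilon$ increase with $\varepsilon$ and are stable under decreasing $R$.

**Definition 3.3.** Suppose that $\ell$ is *separated*, that is, $\ell(x,y)=\ell_a(x)+\ell_b(y)$. An arc $p$ satisfies the *Jacobi condition* if, for every $\varepsilon>0$, there are arcs $x_\varepsilon,p_\varepsilon$ and an absolutely continuous $Q_\varepsilon:[a,b]\to\mathbf S^n$ with the following properties.

**(J1)** $|x_\varepsilon-z|\le\varepsilon$ and $|p_\varepsilon-p|\le\varepsilon$ on $[a,b]$, and $|\dot x_\varepsilon-\dot z|\le\varepsilon k$ a.e.

**(J2)** $(\dot p_\varepsilon(t),\dot Q_\varepsilon(t))\in\operatorname{co}\Gamma_\varepsilon(t,x_\varepsilon(t),p(t),Q_\varepsilon(t))$ a.e.

**(J3)** For $\tau=a,b$ there are points $e_\tau$ within $\varepsilon$ of $z(\tau)$, with $|\ell_\tau(e_\tau)-\ell_\tau(z(\tau))|\le\varepsilon$, and vectors $\zeta_a,\zeta_b$ within $\varepsilon$ of $p(a),-p(b)$ respectively, such that

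$$(\zeta_a,\,Q_\varepsilon(a)-\varepsilon I)\in J\ell_a(e_a),\qquad(\zeta_b,\,-Q_\varepsilon(b)-\varepsilon I)\in J\ell_b(e_b).$$

For a general $\ell$, we use the usual *doubled problem*. Its state is $(x,u)\in\mathbf R^{2n}$, its reference arc is $(z,z(b))$, and its data are

$$L(t,x,\dot x)+\Psi_{\{0\}}(\dot u),\qquad\ell_a(x,u)=\ell(x,u),\qquad\ell_b(x,u)=\Psi_{\{0\}}(x-u).$$

We say that $p$ satisfies the Jacobi condition if $(p,-p(b))$ does so for the doubled problem, with $2K$ in place of $K$.

**Theorem 3.4.** *Assume (H), and let (GBP) be fully calm at $z$. Then there is an arc $p$ that satisfies simultaneously*

* *the Euler–Lagrange inclusion (1.1),*
* *the transversality inclusion (1.2),*
* *the maximum condition (1.3),*
* *the Jacobi condition.*

*In particular, this conclusion holds under the hypotheses of [16, Theorem 3.4].*

**Remark 3.5.** If $\ell$ and $L(t,\cdot,\cdot)$ are convex, full calmness is also necessary for the conclusion. Indeed, add the subgradient inequalities given by (1.1) and (1.2), and integrate by parts. This gives (3.1) with $K=1+\max|p|$ and $k=1+|\dot p|$.

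### Reformulation of the problem (GBP)

*We may assume that $\ell$ is separated.* Suppose that the left side of (3.1) for the doubled problem is not $+\infty$. Then $u$ is constant, $e_a=(e_1,e_2)$ and $e_b=(e_3,e_3)$. Since

$$|e_2-x(b)|\le|e_2-u|+|u-e_3|+|e_3-x(b)|,$$

the doubled problem is fully calm with constant $2K$. If $(p,s)$ satisfies (1.1)–(1.3) for it, then $s$ is constant, $(p(a),s)\in\partial\ell(z(a),z(b))$ and $p(b)+s=0$. Hence $p$ satisfies (1.1)–(1.3) for the original problem.

*We may also assume that*

$$z=0,\qquad k=1,\qquad L(t,0,0)=0,\qquad\ell_a(0)=\ell_b(0)=0.\tag{3.5}$$

To see this, translate the endpoint costs, take $\theta=\int_a^tk$ as the new time, and put

$$\tilde L(\theta,y,w)=\frac{L(t,z(t)+y,\dot z(t)+k(t)w)-L(t,z(t),\dot z(t))}{k(t)}.$$

The time change and its inverse are absolutely continuous, and (3.1) becomes the same inequality with $k=1$. Subgradients $(q,p)$ of $\tilde L$ correspond to subgradients $(kq,p)$ of $L$, and

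$$k\,d^2\tilde L(\theta,y,w\,|\,q,p)(\xi,\omega)=d^2L(t,z+y,\dot z+kw\,|\,kq,p)(\xi,k\omega).$$

The conclusions for $\tilde L$ therefore give those for $L$, with exactly the weights in the definition of $\Gamma_\varepsilon$.

## 4. Proof of Theorem 3.4

We assume (3.5), call the time interval $[a,b]$ again, and put $T=b-a$ and $P=K(1+T)$. Define

$$\hat L(t,x,v)=\min_{|y|\le r}\{L(t,y,v)+K|y-x|\},\qquad\hat\ell_\tau(x)=\min_{|e|\le r}\{\ell_\tau(e)+K|e-x|\}.$$

The functions $\hat\ell_\tau$ are $K$-Lipschitzian. Each $\hat L(t,\cdot,v)$ is $K$-Lipschitzian or identically $+\infty$. For an arc $x$, write $\hat\ell[x]=\hat\ell_a(x(a))+\hat\ell_b(x(b))$. Measurable selection and (3.1) give

$$\hat\ell[x]+\int_a^b\hat L(t,x,\dot x)\,dt\ge0\qquad(\|x\|\le r).\tag{4.1}$$

At $x=0$ the two endpoint terms and the integrand are nonpositive. Hence $\hat\ell_a(0)=\hat\ell_b(0)=0$ and $\hat L(t,0,0)=0$ a.e.

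**Lemma 4.1.** *For almost every $t$, $\hat L(t,0,v)\ge-P|v|$ for all $v$.*

*Proof.* Otherwise there are a set $E$ of positive measure and a bounded measurable $v$, vanishing off $E$, with $\hat L(t,0,v)+P|v|<0$ on $E$. Shrink $E$ so that $m=\int|v|\le r$. The arc $x(t)=\int_a^tv$ satisfies $|x|\le m$, so (4.1) yields the contradiction

$$0\le Km+KTm+\int_E\hat L(t,0,v)\,dt<0.\qquad\square$$

For $\beta>0$ put

$$H_\beta(t,x,p)=\max_{|v|\le\beta}\{\langle p,v\rangle-\hat L(t,x,v)\}.$$

This function is measurable in $t$, $K$-Lipschitzian in $x$, and convex and $\beta$-Lipschitzian in $p$. By Lemma 4.1, $0\le H_\beta(t,0,0)\le P\beta$.

Fix $\rho\in(0,1)$ with $\rho\le r$ and $4T\rho\le r$. Choose $\beta,\gamma,\alpha$ so that

$$\beta=1/\rho,\qquad\gamma=\rho^3/4,\qquad0<\alpha\le\rho^2,\qquad\alpha(P^2+2K^2)\le\rho\gamma,\tag{4.2}$$

and set $H=(1-\alpha)H_\rho+\alpha H_\beta$.

**Lemma 4.2.** *For every arc $x$ with $|x(a)|\le r/2$,*

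$$\hat\ell[x]+\sup_\pi\int_a^b\big(\langle\pi,\dot x\rangle-H(t,x,\pi)\big)\,dt\ge0,$$

*where $\pi$ ranges over the measurable functions with $|\pi|\le P$.*

*Proof.* Given $\delta>0$, divide $[a,b]$ into finitely many intervals $I_i$ with $\int_{I_i}(\beta+|\dot x|)\le\delta$. Let $\mathcal U$ be the set of measurable $u$ such that $|u|\le\beta$, $\int|u|\le r/2$ and $\hat L(t,x,u)$ is summable. It contains $0$. For $u\in\mathcal U$ put

$$d_i(u)=\int_{I_i}(\dot x-u)\,dt,\qquad c(u)=\int_a^b\hat L(t,x,u)\,dt .$$

The arc $x(a)+\int_a^tu$ has norm at most $r$ and stays within $\sum_i|d_i(u)|+\delta$ of $x$. By (4.1),

$$\hat\ell[x]+c(u)+P\sum_i|d_i(u)|\ge-P\delta .$$

The set of vectors $(c(u),(d_i(u))_i)$, $u\in\mathcal U$, is convex. This follows from Lyapunov's theorem, applied with $\int|u|$ as an extra coordinate. The minimax theorem, on the compact set of families $(\pi_i)$ with $|\pi_i|\le P$, now gives a step function $\pi$ with $|\pi|\le P$ and

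$$\hat\ell[x]+\int_a^b\big(\langle\pi,\dot x-u\rangle+\hat L(t,x,u)\big)\,dt\ge-P\delta\qquad(u\in\mathcal U).$$

Let $u_\rho,u_\beta$ be measurable maximizers in $H_\rho(t,x,\pi)$ and $H_\beta(t,x,\pi)$. Lyapunov's theorem provides a set $E$ of measure $\alpha T$ with $\int_E(H_\beta-H_\rho)=\alpha\int_a^b(H_\beta-H_\rho)$. Take $u=u_\beta$ on $E$ and $u=u_\rho$ elsewhere. Then $\int|u|\le T(\rho+\alpha\beta)\le r/2$, so $u\in\mathcal U$. For this $u$, the last displayed integral equals $\int(\langle\pi,\dot x\rangle-H)$. Since $\delta$ is arbitrary, the lemma follows. □

For $0\le\mu\le1$ let $\psi_\mu(d)=2K\sqrt{|d|^2+\mu^2}$, and define

$$h_\mu(t,x,p)=\max_{|y|\le r,\ |v|\le\rho}\{\langle p,v\rangle-L(t,y,v)-\rho|v|^2-\psi_\mu(y-x)\},$$

$$g(t,p)=\alpha\max\{H_\beta(t,0,p)-\gamma,\ 0\},\qquad G_0=h_0+g-\rho|x|^2 .$$

The function $g$ is the penalty mentioned in the introduction. Taking $y=v=0$ gives $G_0(t,0,p)\ge g(t,p)\ge0$. We claim that

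$$G_0(t,x,\pi)\le H(t,x,\pi)-\tfrac\rho2|x|^2\qquad(|\pi|\le P).\tag{4.3}$$

Let $(y,v)$ be a maximizer in $h_0(t,x,\pi)$, and put $m=\langle\pi,v\rangle-\hat L(t,x,v)$. Then

$$h_0\le m-\rho|v|^2,\qquad m\le H_\rho\le H,\qquad m\le2P|v|+K|x|,$$

the last inequality by Lemma 4.1. This proves (4.3) when $g(t,\pi)=0$. Otherwise $g\le\alpha(H_\beta(t,x,\pi)+K|x|-\gamma)$. Writing $m=(1-\alpha)m+\alpha m$, we get

$$\begin{aligned}h_0+g&\le H+2\alpha P|v|-\rho|v|^2+2\alpha K|x|-\alpha\gamma\\&\le H+\tfrac\rho2|x|^2+\frac{\alpha^2(P^2+2K^2)}{\rho}-\alpha\gamma .\end{aligned}$$

Now (4.3) follows from (4.2).

Next we construct smooth problems. For $\mu>0$, let $\chi_\mu$ be a smooth probability density on $\mathbf R^{2n}$ supported in the ball of radius $\mu$. With convolution in $(x,p)$, put

$$G_\mu=(h_\mu+g)*\chi_\mu+\tfrac\mu2|p|^2-\rho|x|^2,\qquad\Lambda_\mu(t,x,v)=\max_p\{\langle p,v\rangle-G_\mu(t,x,p)\}.$$

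The function $h_\mu+g$ is $2K$-Lipschitzian in $x$, convex and $2\rho$-Lipschitzian in $p$, and bounded at the origin uniformly in $t$. Also $|h_\mu-h_0|\le2K\mu$. Hence $G_\mu\to G_0$ uniformly in $t$ and on bounded sets of $(x,p)$.

For fixed $\mu$, the function $G_\mu$ is smooth in $(x,p)$, has uniformly bounded second derivatives, and satisfies $\nabla^2_{pp}G_\mu\ge\mu I$. Therefore $\Lambda_\mu$ is smooth in $(x,v)$, is convex in $v$, and has uniformly bounded second derivatives. At points related by $v=\nabla_pG_\mu$,

$$\nabla\Lambda_\mu=(-\nabla_xG_\mu,\,p),\qquad\nabla^2\Lambda_\mu[\xi,\omega]=\max_\pi\{2\langle\pi,\omega\rangle-\nabla^2G_\mu[\xi,\pi]\}.\tag{4.4}$$

Moreover, for a constant $C$ independent of $\mu$,

$$\Lambda_\mu(t,0,0)\le C\mu,\qquad\Lambda_\mu(t,x,v)\ge\frac{(|v|-2\rho)_+^2}{2\mu}+\rho|x|^2-2K|x|-C.\tag{4.5}$$

The endpoint costs are replaced by

$$\ell^\mu_\tau(x)=\min_{|e|\le r}\{\ell_\tau(e)+\psi_\mu(e-x)\}.$$

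These functions are semiconcave and $2K$-Lipschitzian, and $\hat\ell_\tau\le\ell_\tau^\mu\le\psi_\mu$. Let $B_\mu$ be the Bolza functional on $W^{1,2}$ with data $\ell_a^\mu,\ell_b^\mu,\Lambda_\mu$. Then $B_\mu(0)\le C'\mu$. By (4.4), its Euler equation is

$$\dot x=\nabla_pG_\mu(t,x,p),\qquad-\dot p=\nabla_xG_\mu(t,x,p).\tag{4.6}$$

**Lemma 4.3.** *Let $\mu_i\downarrow0$, and let $(x_i,p_i)$ solve (4.6) with $\mu=\mu_i$. Suppose that*

$$|x_i(a)|\le r/2,\qquad|p_i(b)|\le3K,\qquad\limsup_iB_{\mu_i}(x_i)\le0 .$$

*Then $x_i\to0$ uniformly, $(p_i)$ is uniformly bounded, and*

$$\limsup_i\ \operatorname*{ess\,sup}_tH_\beta(t,0,p_i(t))\le\gamma .$$

*Proof.* Equations (4.6) give

$$|\dot x_i|\le2\rho+\mu_i|p_i|,\qquad|\dot p_i|\le2K+2\rho|x_i|.\tag{4.7}$$

Once $4\rho\mu_iT^2\le1$, these inequalities and the endpoint bounds show that the arcs are uniformly bounded and equi-Lipschitzian. It is enough to treat a subsequence converging uniformly to some $(x,p)$. Then $\dot x_i\to\dot x$ weak-star in $L^\infty$.

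For measurable $\pi$ with $|\pi|\le P$,

$$B_{\mu_i}(x_i)\ge\hat\ell[x_i]+\int_a^b\big(\langle\pi,\dot x_i\rangle-G_{\mu_i}(t,x_i,\pi)\big)\,dt .$$

Pass to the limit, apply (4.3), and take the supremum over $\pi$. Lemma 4.2 gives $\liminf_iB_{\mu_i}(x_i)\ge\frac\rho2\int|x|^2$. Hence $x=0$ and $B_{\mu_i}(x_i)\to0$.

On the other hand, $\Lambda_{\mu_i}(t,x_i,\dot x_i)=\langle p_i,\dot x_i\rangle-G_{\mu_i}(t,x_i,p_i)$, and the endpoint costs tend to $0$. Thus

$$0=\lim_iB_{\mu_i}(x_i)=-\int_a^bG_0(t,0,p(t))\,dt .$$

Since $G_0(t,0,\cdot)\ge g(t,\cdot)\ge0$, we get $g(t,p(t))=0$ a.e., that is, $H_\beta(t,0,p(t))\le\gamma$ a.e. The last assertion follows because $H_\beta$ is $\beta$-Lipschitzian in $p$. □

**Lemma 4.4.** *For every small $\mu>0$ there are a solution $(x,p)$ of (4.6) and a Lipschitzian $Q:[a,b]\to\mathbf S^n$ with the following properties.*

*(i) $|x(a)|\le r/2$, $|p(b)|\le3K$ and $B_\mu(x)\le(C'+1)\mu$.*

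*(ii) For $\tau=a,b$, the function $\ell^\mu_\tau$ has a second-order expansion at $x(\tau)$, with gradient $\zeta_\tau$ and Hessian $S_\tau$. Moreover $|\zeta_a-p(a)|\le3\mu$ and $|\zeta_b+p(b)|\le3\mu$.*

*(iii) $Q(a)=S_a+2\mu I$, $-Q(b)\le S_b+2\mu I$, and for almost every $t$,*

$$\dot Q(t)[\xi]=-\nabla^2G_\mu(t,x(t),p(t))[\xi,Q(t)\xi]\qquad(\xi\in\mathbf R^n).\tag{4.8}$$

*Proof.* For $w=(w_a,w_b)$, let $U(w)$ be the minimum of $\int\Lambda_\mu$ over the $W^{1,2}$ arcs with endpoints $w$. The minimum is attained, by (4.5) and convexity in $v$. Adding affine functions to an optimal arc gives

$$U(w+d)\le U(w)+\langle\lambda_w,d\rangle+C_\mu|d|^2$$

for some $\lambda_w$, with $C_\mu$ independent of $w$. So $U$ is semiconcave, and so is

$$\Phi(w)=\ell^\mu_a(w_a)+\ell^\mu_b(w_b)+U(w).$$

By (4.5), $\Phi$ attains its minimum on $\{|w_a|\le r/2\}$ at some $\hat w$, and $\Phi(\hat w)\le B_\mu(0)\le C'\mu$. An optimal arc for $U(\hat w)$ satisfies (4.6). Its right endpoint is free and carries a $2K$-Lipschitzian cost, so its adjoint has norm at most $2K$ at $b$. Lemma 4.3 shows that $|\hat w_a|<r/4$ for small $\mu$.

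Thus $\hat w$ is a strict local minimizer of $\Phi+\mu|\cdot-\hat w|^2$. By the theorems of Jensen and Alexandrov, there are $c$ with $|c|\le\mu$ and a local minimizer $w$ of

$$\Phi+\mu|\cdot-\hat w|^2+\langle c,\cdot\rangle$$

such that each $\ell^\mu_\tau$ has a second-order expansion at $w_\tau$. We take $w$ so close to $\hat w$ that $|w-\hat w|\le\mu$, $|w_a|\le r/2$ and $\Phi(w)\le\Phi(\hat w)+\mu$.

Let $x$ be optimal for $U(w)$. It locally minimizes $B_\mu$ plus the two endpoint perturbations. The first variation gives (4.6) and (ii), and (i) follows for small $\mu$. The second variation gives, for all $\eta\in W^{1,2}$,

$$(S_a+2\mu I)[\eta(a)]+(S_b+2\mu I)[\eta(b)]+\int_a^b\nabla^2\Lambda_\mu[\eta,\dot\eta]\,dt\ge0.\tag{4.9}$$

Let $Q$ be the maximal solution of (4.8) with $Q(a)=S_a+2\mu I$. By (4.4), $\dot Q[\xi]\le\nabla^2\Lambda_\mu[\xi,0]$, so $Q$ is bounded above.

To bound it below, fix $s$ in its interval of existence and $\xi\in\mathbf R^n$. On $[a,s]$ solve

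$$\dot\eta=(\nabla^2_{px}G_\mu+\nabla^2_{pp}G_\mu\,Q)\,\eta,\qquad\eta(s)=\xi,$$

and put $\eta=\xi$ on $[s,b]$. On $[a,s]$, the maximum in (4.4) for $(\eta,\dot\eta)$ is attained at $\pi=Q\eta$. Therefore $\nabla^2\Lambda_\mu[\eta,\dot\eta]=\frac d{dt}Q[\eta]$ there, and (4.9) becomes

$$Q(s)[\xi]+(S_b+2\mu I)[\xi]+\int_s^b\nabla^2\Lambda_\mu[\xi,0]\,dt\ge0 .$$

So $Q$ is bounded and exists on all of $[a,b]$. Taking $s=b$ gives the terminal inequality in (iii). □

*Proof of Theorem 3.4.* Take $(x,p,Q)$ from Lemma 4.4. By Lemma 4.3 we can fix $\mu\le\rho$ so small that $|x|\le\rho/2$, $\mu|p|\le\rho$, and

$$2K|x'|+\psi_\mu(x')\le\gamma,\qquad H_\beta(t,0,\pi)\le2\gamma\tag{4.10}$$

whenever $(x',\pi)$ is within $\mu$ of $(x(t),p(t))$. The first inequality holds for every $t$ and the second for almost every $t$. By (4.7),

$$|\dot x|\le3\rho,\qquad|\dot p|\le3K,\qquad|p|\le3P.\tag{4.11}$$

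Below, $C_0$ is a sufficiently large constant depending only on $P$.

**Step 1: the maximizers are interior.** Fix such $t$ and $(x',\pi)$, and let $(y,v)$ be a maximizer in $h_\mu(t,x',\pi)$. Comparison with $(0,0)$ gives

$$L(t,y,v)-\langle\pi,v\rangle+\rho|v|^2+2K|y|\le2K|x'|+\psi_\mu(x')\le\gamma .$$

The second inequality in (4.10) gives

$$L(t,y,v)+K|y|\ge\hat L(t,0,v)\ge\langle\pi,v\rangle-2\gamma .$$

Hence $K|y|+\rho|v|^2\le3\gamma<\rho^3$ and $|L(t,y,v)-\langle\pi,v\rangle|\le5\gamma$. In particular $|y|<r$, $|v|<\rho$, and $(y,v)$ is $C_0\rho$-close at $t$.

**Step 2: from Hessians of $h_\mu$ to subderivatives of $L$.** The function $h_\mu(t,\cdot,\cdot)$ is semiconvex, because $\nabla^2\psi_\mu\le(2K/\mu)I$. Suppose it has a second-order expansion at $(x',\pi)$. The maximand, with $(y,v)$ frozen, touches $h_\mu$ from below at this point. Therefore

$$\nabla h_\mu(t,x',\pi)=(-q',v),\qquad\text{where }q'=-\nabla\psi_\mu(y-x').$$

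Put $p'=\pi-2\rho v$ and write $Q=Q(t)$. By Step 1, for bounded $\xi,\xi',\omega$ and small $s>0$,

$$\begin{aligned}L(t,y+s\xi',v+s\omega)\ge{}&\langle\pi+sQ\xi,\,v+s\omega\rangle-\rho|v+s\omega|^2\\&-\psi_\mu\big(y-x'+s(\xi'-\xi)\big)-h_\mu(t,x'+s\xi,\pi+sQ\xi),\end{aligned}$$

with equality at $s=0$. The first-order term on the right is $s\langle q',\xi'\rangle+s\langle p',\omega\rangle$. Expanding to second order, we obtain

$$d^2L(t,y,v\,|\,q',p')(\xi',\omega)\ge2\langle Q\xi,\omega\rangle-2\rho|\omega|^2-\kappa|\xi-\xi'|^2-\nabla^2h_\mu(t,x',\pi)[\xi,Q\xi],$$

where $\kappa=2K(|y-x'|^2+\mu^2)^{-1/2}$ bounds $\nabla^2\psi_\mu(y-x')$. Since $|y-x(t)|\le|y-x'|+\mu$, we have $\kappa|y-x(t)|\le3K$.

Define functions of $(x',\pi)$ by

$$q=-\nabla_xh_\mu(t,x',\pi)+2\rho x(t),\qquad R[\xi]=2\rho|\xi|^2-\nabla^2h_\mu(t,x',\pi)[\xi,Q\xi].$$

We have shown that $(q,R)\in\Gamma_{C_0\rho}(t,x(t),p(t),Q(t))$ for almost every $(x',\pi)$ within $\mu$ of $(x(t),p(t))$.

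**Step 3: averaging.** Let $(\bar q,\bar R)$ be the mean of $(q,R)$ for the density $\chi_\mu(x(t)-x',p(t)-\pi)$. Since $g$ does not depend on $x$, (4.6) gives $\dot p(t)=\bar q$.

The functions $g$ and $\frac\mu2|p|^2$ are convex, and the singular part of the Hessian of $h_\mu$ is nonnegative. Hence

$$\nabla^2G_\mu\ge(\nabla^2h_\mu)*\chi_\mu-2\rho\operatorname{diag}(I,0),$$

where $\nabla^2h_\mu$ is the pointwise Hessian. By (4.8), $\dot Q(t)\le\bar R$. Since $\Gamma_{C_0\rho}$ is stable under decreasing $R$,

$$(\dot p(t),\dot Q(t))\in\operatorname{co}\Gamma_{C_0\rho}(t,x(t),p(t),Q(t))\quad\text{a.e.}\tag{4.12}$$

**Step 4: the endpoints.** Let $e_\tau$ be a minimizer in $\ell^\mu_\tau(x(\tau))$. Comparison with $0$ and (4.10) give $\ell_\tau(e_\tau)+2K|e_\tau|\le\gamma$. Also $\ell_\tau(e_\tau)+K|e_\tau|\ge\hat\ell_\tau(0)=0$. Thus $|e_\tau|\le\gamma<r$ and $|\ell_\tau(e_\tau)|\le\gamma$. For small $d$,

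$$\ell_\tau(e_\tau+d)\ge\ell^\mu_\tau(x(\tau)+d)-\psi_\mu(e_\tau-x(\tau)),$$

with equality at $d=0$. Hence $(\zeta_\tau,S_\tau)\in J\ell_\tau(e_\tau)$. By Lemma 4.4, (J3) holds for $p$ and $Q$ with tolerance $C_0\rho$.

**Step 5: passage to the limit.** Carry out the construction for a sequence $\rho_j\downarrow0$, and call the resulting triples $(x_j,p_j,Q_j)$. By (4.11), a subsequence of $(p_j)$ converges uniformly to an arc $p$, with $\dot p_j\to\dot p$ weakly in $L^1$. By (4.11), (4.12) and Step 4, the $j$-th triple satisfies (J1)–(J3) with tolerance $C_0\rho_j+\max|p_j-p|$. So $p$ satisfies the Jacobi condition, and (1.2) follows from (J3).

By (4.10), $H_{1/\rho_j}(t,0,p_j(t))\le\rho_j^3/2$ a.e. Therefore, for almost every $t$ and all $v$,

$$\langle p(t),v\rangle\le\hat L(t,0,v)\le L(t,0,v),$$

which is (1.3).

Finally, let $D_m(t)$ be the set of first components of the elements of all the sets $\Gamma_{1/m}(t,x,p(t),Q)$, as $x$ and $Q$ vary. These sets are bounded and decrease with $m$. For large $j$, $\dot p_j(t)\in\operatorname{co}D_m(t)$ a.e. Mazur's lemma gives $\dot p(t)\in\bigcap_m\operatorname{cl}\operatorname{co}D_m(t)$ a.e. By (3.4), each $q\in\bigcap_m\operatorname{cl}D_m(t)$ satisfies $(q,p(t))\in\partial L(t,0,0)$. Lemma 2.1 gives (1.1). □

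## 5. The exact second-order inclusion for the problem (GBP)

We return to the original variables and assume that $\ell$ is separated. The function $k$ is the one in Definition 3.1. It may be enlarged before Theorem 3.4 is applied.

**Definition 5.1.** The Lagrangian is *semiconcave along selections* at $z$ if there are $\varepsilon_0,c>0$ and an integer $m\ge1$ with the following property. For almost every $t$ and every $\varepsilon_0$-close point $(y,v)$, there are an $n\times n$ matrix $M=M(t,y,v)$ and an $n\times m$ matrix $N=N(t,y,v)$, both of norm at most $ck(t)$, and a map $\varphi$ such that, for all small $(h,u)\in\mathbf R^n\times\mathbf R^m$,

$$|\varphi(h,u)-v-Mh-Nu|\le ck(t)(|h|^2+|u|^2),$$

$$L(t,y+h,\varphi(h,u))+L(t,y-h,\varphi(-h,-u))-2L(t,y,v)\le ck(t)(|h|^2+|u|^2).$$

Here are two cases in which this holds.

(a) The function $L(t,\cdot,\cdot)$ is finite and semiconcave, with constant $O(k(t))$, near each $\varepsilon_0$-close point. Take $\varphi(h,u)=v+u$, $M=0$ and $N=I$.

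(b) The Lagrangian comes from a control system,

$$L(t,x,v)=\min\{f_0(t,x,w):\ w\in U(t),\ f(t,x,w)=v\},$$

with the minimum attained when finite. Suppose that, near $z(t)$, $\nabla_xf$ is bounded and Lipschitzian in $x$ and $f_0$ is semiconcave in $x$, with constants $O(k(t))$ independent of $w$. Take $w$ optimal for $(y,v)$, $\varphi(h,u)=f(t,y+h,w)$ and $N=0$. No smoothness or convexity in the control is needed.

We distinguish two kinds of endpoint $\tau\in\{a,b\}$.

* The endpoint is *semiconcave* if $\ell_\tau$ is finite and semiconcave near $z(\tau)$.
* The endpoint is *controllable* if two conditions hold. First, there are measurable $M_0,N_0$ such that, for almost every $t$, $(M,N)(t,y,v)\to(M_0,N_0)(t)$ uniformly over $\varepsilon$-close points as $\varepsilon\downarrow0$. Second, the system $\dot\eta=M_0\eta+N_0u$ is controllable, with $L^\infty$ controls, on every nondegenerate subinterval having $\tau$ as an endpoint.

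In case (a) both endpoints are controllable, whatever $\ell_a$ and $\ell_b$ are.

**Theorem 5.2.** *Under the hypotheses of Theorem 3.4, suppose that $\ell$ is separated, that $L$ is semiconcave along selections at $z$, and that each endpoint is semiconcave or controllable. Let $\mathcal I$ consist of $(a,b)$ and the semiconcave endpoints, and let $p$ be the arc of Theorem 3.4.*

*Then there is a function $Q:\mathcal I\to\mathbf S^n$ of locally bounded variation that satisfies (1.5) and*

$$Q(t)-Q(s)\le\int_s^t\dot Q(\theta)\,d\theta\qquad(s<t\text{ in }\mathcal I).\tag{5.1}$$

*If $a$ is semiconcave, then $(p(a),Q(a))\in\bar J\ell_a(z(a))$. If $b$ is semiconcave, then $(-p(b),-Q(b))\in\bar J\ell_b(z(b))$.*

Inequality (5.1) says that the singular part of $dQ$ is nonpositive.

*Proof.* Take $(x_j,p_j,Q_j)$ satisfying (J1)–(J3) with tolerances $\varepsilon_j\downarrow0$, where $\varepsilon_j\le\min\{1,\varepsilon_0\}$. Write $\Gamma^j(t)=\Gamma_{\varepsilon_j}(t,x_j(t),p(t),Q_j(t))$.

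**Step 1: a dissipation inequality.** Let $(q,R)\in\Gamma^j(t)$, with associated point $(y,v)$. Apply (3.4) at the two points $(y\pm sh,\varphi(\pm sh,\pm su))$. Add the two inequalities, divide by $s^2$, and let $s\downarrow0$. Definition 5.1 gives

$$R[h]+2\langle Q_j(t)h,Mh+Nu\rangle\le c_1k(t)(|h|^2+|u|^2)\quad\text{for all }h,u,\tag{5.2}$$

where $c_1$ depends only on $c$ and $\max|p|$.

Let $C_j(t)$ be the set of pairs $(M,N)$, with both norms at most $ck(t)$, for which (5.2) holds with $R=\dot Q_j(t)$. It is compact, convex and measurable in $t$. The left side of (5.2) is linear in $(R,M,N)$. Hence, by (J2), $C_j(t)$ contains a convex combination of pairs attached to $\varepsilon_j$-close points.

Choose a measurable selection $(M_j,N_j)$ of $C_j$. If some endpoint is controllable, choose it nearest to $(M_0,N_0)$. It then converges to $(M_0,N_0)$ almost everywhere, and hence in $L^1$. Every solution of $\dot\eta=M_j\eta+N_ju$ with bounded $u$ satisfies

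$$Q_j(t)[\eta(t)]-Q_j(s)[\eta(s)]\le c_1\int_s^tk\,(|\eta|^2+|u|^2)\,d\theta\qquad(s<t).\tag{5.3}$$

**Step 2: bounds on $Q_j$.** With $u=0$, (5.3) shows that upper bounds on $Q_j$ propagate forward in time and lower bounds propagate backward, uniformly in $j$.

If $a$ is semiconcave, (J3) bounds $Q_j(a)$ above for large $j$. If $a$ is controllable, fix $s>a$. Choose $n$ bounded controls that steer the limit system from $0$ at time $a$ to the vectors of a basis at time $s$. For the $j$-th system, the endpoints produced by these controls converge to that basis. So for large $j$, every $\xi$ is reached from $0$ with $|u|+|\eta|\le C_s|\xi|$. By (5.3), $Q_j(s)$ is bounded above.

The same arguments at $b$, with time reversed, give lower bounds. Thus $(Q_j)$ is uniformly bounded on each compact interval $\mathcal I'\subset\mathcal I$.

**Step 3: compactness.** On $\mathcal I'$, (5.2) with $u=0$ gives $R\le Ck(t)I$ for all $(q,R)\in\Gamma^j(t)$. Hence $CkI-\dot Q_j\ge0$. The integrals of these matrices are bounded, so $(\dot Q_j)$ is bounded in $L^1(\mathcal I')$. By Helly's theorem and a diagonal argument, a subsequence of $(Q_j)$ converges at every point of $\mathcal I$ to a function $Q$ of locally bounded variation. The endpoint assertions follow from (J3).

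The sequence $(\dot p_j,\dot Q_j)$ is bounded in $L^1(\mathcal I)$ for a suitable positive weight. By Komlós' theorem we may suppose that its Cesàro means converge almost everywhere. Since $|\dot p_j|\le3Kk$ and $p_j\to p$, the limit has the form $(\dot p,Z)$. Fatou's lemma shows that $Z$ is locally summable and, because $\dot Q_j\le CkI$ locally, that

$$Q(t)-Q(s)\le\int_s^tZ\,d\theta\qquad(s<t\text{ in }\mathcal I).$$

So $Q-\int Z$ is nonincreasing. This gives $\dot Q\le Z$ a.e. and (5.1).

**Step 4: the inclusion.** For almost every $t$, the sets $D_j=\bigcup_{i\ge j}\Gamma^i(t)$ satisfy the hypotheses of Lemma 2.1, and $(\dot p(t),Z(t))\in\operatorname{cl}\operatorname{co}D_j$ for every $j$. By (3.4) and the convergence $Q_i(t)\to Q(t)$, the set $\bigcap_j\operatorname{cl}D_j$ is contained in the set in braces in (1.5). Thus $(\dot p(t),Z(t))$ belongs to the convex hull of that set. The hull is stable under decreasing the matrix, and $\dot Q(t)\le Z(t)$. This proves (1.5). □

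**Remark 5.3.** If $L(t,\cdot,\cdot)$ is $C^2$, then (1.5) is the Euler equation together with (1.4). When $L_{vv}>0$, (1.4) is the Riccati inequality. When $L_{vv}=0$, it forces $L_{xv}=Q$ and $\dot Q\le L_{xx}$, which are the conditions of Goh and of generalized Legendre–Clebsch type.

**Remark 5.4.** The tolerance in Theorem 3.4 cannot be removed in general, and the endpoint assumption in Theorem 5.2 cannot be omitted. Take

$$n=1,\qquad L(x,v)=-|x|^{3/2}+\Psi_{\{0\}}(v),\qquad\ell_a=\Psi_{\{0\}},\qquad\ell_b=0 .$$

The only feasible arc is $z=0$. Proposition 3.2 applies, and Definition 5.1 holds with $\varphi=0$. However, $JL(0,0)$ is empty, and the $xx$-entry of any subjet at $(y,0)$, $y\ne0$, is at most $-\frac34|y|^{-1/2}$. Hence $\bar JL(0,0)$ is empty.

## 6. Applications

### 6.1. Lagrangians with a Lipschitzian gradient

For a function with Lipschitzian gradient, the generalized Hessian $\partial^2$ of [9] is the convex hull of the limits of nearby Hessians. In the necessary condition of [9], the matrix may depend on the direction tested. In the next result one matrix function serves for all variations.

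**Corollary 6.1.** *Assume (H). Suppose that, on the ball of radius $\delta$ about $(z(t),\dot z(t))$, the gradient of $L(t,\cdot,\cdot)$ exists and is bounded and Lipschitzian, uniformly in $t$. Suppose that $z$ minimizes $\int L$ among the arcs with the same endpoints for which $(x(t),\dot x(t))$ lies in this ball a.e. Then there is a measurable $A(t)\in\partial^2L(t,z(t),\dot z(t))$ such that*

$$\int_a^bA(t)[\eta,\dot\eta]\,dt\ge0\qquad\text{for all }\eta\in W^{1,2}\text{ with }\eta(a)=\eta(b)=0 .$$

*Proof.* Fix the endpoints, and set $L=+\infty$ outside the closed ball of radius $\delta/2$. The endpoints of an arc in (3.1) can be corrected by adding a small affine function. The Lipschitz property of the original $L$ then gives full calmness with $k=1$. Case (a) of Section 5 applies, so Theorem 5.2 provides $Q$ on $(a,b)$.

Let $f$ have a Lipschitzian gradient, let $(\zeta,A')\in Jf(w)$, and let $\sigma>0$. Apply the theorems of Jensen and Alexandrov to $f-\langle\zeta,\cdot\rangle-\frac12(A'-\sigma I)[\cdot-w]$. They give Hessians of $f$ that are at least $A'-\sigma I$, at points arbitrarily near $w$. Thus every matrix in a limiting subjet of $f$ is dominated by an element of the generalized Hessian.

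By (1.5) and convexity, there is $A(t)\in\partial^2L(t,z(t),\dot z(t))$ with $A(t)\ge\mathcal A(\dot Q(t),Q(t))$. It can be chosen measurably, because the support function of $\partial^2L$ is a limit of essential suprema of jointly measurable functions. For smooth $\eta$ with compact support in $(a,b)$, (5.1) gives

$$0=\int d\big(Q[\eta]\big)\le\int\big(\dot Q[\eta]+2\langle Q\eta,\dot\eta\rangle\big)\,dt\le\int A[\eta,\dot\eta]\,dt .$$

Since $A$ is bounded, the general case follows by density. □

### 6.2. Two nonsmooth problems with fixed endpoints

In both examples the interval is $[0,T]$ and $\phi(t)=\sin(\pi t/T)$. Near $z$, the Lagrangian is Lipschitzian in the state uniformly in the velocity, and endpoint errors can be corrected at linear cost by affine functions. So if $z$ is a local solution, the problem is fully calm with $k=1$. Only Theorem 3.4 is used.

**Example 1.** Let $n=3$ and

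$$L(x,v)=\tfrac12|v|^2+2\,\big||x|-1\big|,\qquad z(t)=(\cos t,\sin t,0),$$

with the endpoints fixed at those of $z$. The Lagrangian is nondifferentiable at every point of this arc. Conditions (1.1)–(1.3) hold for every $T$, with the unique adjoint arc $p=\dot z$. We show that the Jacobi condition forces $T\le\pi$, the classical bound for great circles.

Let $(q,R)\in\Gamma_\varepsilon(t,x_\varepsilon(t),p(t),Q_\varepsilon(t))$, with associated $y,v,q',p',\kappa$. Since $(q',p')$ is a Fréchet subgradient, $p'=v$ and $q'$ is parallel to $y$. Moving along the sphere of radius $|y|$ gives

$$d^2L(y,v\,|\,q',p')(\xi',\omega)\le|\omega|^2+\frac{\langle q',y\rangle}{|y|^2}\,|\xi'|^2\qquad(\xi'\perp y).$$

Let $\eta(t)$ be the projection of $(0,0,\phi(t))$ onto $x_\varepsilon(t)^\perp$. By (J1), $\eta=(0,0,\phi)+O(\varepsilon)$ in $W^{1,\infty}$. In (3.3) take $\xi=\eta(t)$ and $\omega=\dot\eta(t)$, and let $\xi'$ be the projection of $\xi$ onto $y^\perp$. Then $|\xi-\xi'|\le C|y-x_\varepsilon(t)|$, so $\kappa|\xi-\xi'|^2=O(\varepsilon)$. Therefore

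$$R[\eta]+2\langle Q_\varepsilon\eta,\dot\eta\rangle\le\dot\phi^2+\langle q,z\rangle\phi^2+O(\varepsilon).$$

This inequality is affine in $(q,R)$, so it holds for $(\dot p_\varepsilon,\dot Q_\varepsilon)$. Its left side then integrates to zero. Since $\dot p_\varepsilon\to-z$ weakly, we obtain $\int_0^T(\dot\phi^2-\phi^2)\,dt\ge0$, that is, $T\le\pi$.

**Example 2.** Let the state be $(x,s)\in\mathbf R^2\times\mathbf R$, with velocity $(v,w)$, and fix both endpoints at the origin. Put $z=0$ and

$$L=\tfrac12|v|^2-\tfrac12|x|^2+f\big(w-\tfrac12|x|^2\big),\qquad f(\sigma)=\min\{|\sigma|,|\sigma+1|\}.$$

The solutions of (1.1) and (1.2) are the constants $p=(0,0,\lambda)$ with $|\lambda|\le1$. Condition (1.3) holds exactly when $0\le\lambda\le1$.

Near the origin $f(\sigma)\ge-\sigma$, so $L+w\ge\frac12|v|^2$. Thus $z$ is a $W^{1,\infty}$ local solution for every $T$. Also, $\lambda=-1$ satisfies the Jacobi condition with $Q_\varepsilon=0$. So for every $T$, the maximum condition and the Jacobi condition are each satisfied by some adjoint arc. We show that for $T>\pi$ no arc satisfies both.

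Suppose that some $\lambda\ge0$ satisfies the Jacobi condition. Take $(q,R)\in\Gamma_\varepsilon$, with associated point $((y,s),(v,w))$. The third component of $p'$ is at least $-\varepsilon$. The argument of $f$ is constant along the curve

$$\theta\mapsto\Big((y+\theta h,\ s+\theta h_3),\ \big(v+\theta u,\ w+\theta\langle y,h\rangle+\tfrac12\theta^2|h|^2\big)\Big).$$

Apply (3.4) at $\pm\theta$, add, and let $\theta\to0$. With $\xi=(h,h_3)$, this gives

$$R[\xi]+2\big\langle Q_\varepsilon\xi,(u,\langle y,h\rangle)\big\rangle\le|u|^2-|h|^2+C\varepsilon(|\xi|^2+|u|^2).$$

The left side is affine in $(R,y)$. By (J2) and measurable selection, the inequality holds a.e. with $R=\dot Q_\varepsilon(t)$ and $y=\bar y(t)$, for all $\xi$ and $u$, where $\bar y$ is measurable and $|\bar y|\le\varepsilon$.

Choose a unit vector $e\in\mathbf R^2$ orthogonal to $\int_0^T\phi\,\bar y\,dt$. The arc

$$\eta(t)=\Big(\phi(t)e,\ \int_0^t\phi\,\langle\bar y,e\rangle\,d\theta\Big)$$

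vanishes at both ends. Integrating the inequality along $\eta$ gives $0\le\int_0^T(\dot\phi^2-\phi^2)\,dt+O(\varepsilon)$. Hence $T\le\pi$.

By Theorem 3.4, $z$ is not a $W^{1,1}$ local solution when $T>\pi$. When $T\le\pi$ it is a global solution, by $f\ge0$ and Wirtinger's inequality. The theorem therefore finds the exact threshold, which is detected neither by (1.1)–(1.3) nor by any necessary condition for a weak local minimum.
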